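\documentclass[12pt]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\E}{{\rm E}}
\newcommand{\hlm}{{\rm hl}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}

\begin{document}

\title{An elementary proof of asymptotic normality for maximum h-likelihood estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} Commenges, Jolly, Putter and Thi\'ebaut (2010) obtained the normal limit of the maximum hierarchical likelihood estimator (MHLE) of the fixed effects in a mixed model. They deduced it from a general theorem on M-estimators which rests on empirical process theory. We give a short and self-contained proof. The remainder of the profile h-loglikelihood is replaced, one subject at a time, by a Gaussian linear function, after which it only remains to complete a square. The only limit theorems used are the law of large numbers and the ordinary central limit theorem. The hypotheses are those on which the original argument relies. One of them, an expansion of the expected criterion, was left implicit there, and an example shows that the variance formula can fail without it.

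\vspace{3ex}\noindent Keywords: asymptotic normality, contraction inequality, h-likelihood, M-estimator, non-linear mixed effects model, sandwich variance.

\section{INTRODUCTION}

The hierarchical likelihood (h-likelihood) of Lee and Nelder (1996) allows a mixed model to be fitted by maximizing over the random effects instead of integrating them out. Commenges et al.\ (2010) applied it to models of HIV dynamics. Their main result, Theorem 2 of their paper, says that the MHLE of the fixed effects is asymptotically normal with a sandwich variance, whatever the penalty. Its key assumption is a square-integrable envelope for the score. No envelope is assumed for the Hessian, so the classical Taylor expansion of the score equation is not available.

Commenges et al.\ therefore check a Lipschitz condition and invoke Theorem 5.23 of van der Vaart (1998), which contains the difficulty. The proof of that theorem has two main parts. The $\sqrt n$-rate is obtained by cutting the parameter space into shells and applying a bracketing maximal inequality to each shell (Theorem 5.52 and Corollaries 5.53 and 19.35 of that book). The criterion is then linearized by a functional central limit theorem for classes that change with $n$ (Theorem 19.28 and Lemma 19.31). Both parts depend on chaining. The recent account of Sen (2026) uses the same kind of machinery, and we know of no simpler published proof under such weak assumptions. The short arguments of Hjort and Pollard (1993) need a concave criterion, which non-linear models do not generally provide.

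Our purpose is to replace both parts by one elementary inequality, Lemma \ref{key} below. It applies because the Hessian in the variance formula can exist only if the score is continuous at the limit point, and then the linearization error has a \emph{small} Lipschitz constant near that point.

The ingredients have precedents. Replacing Lipschitz summands one at a time is the method of the contraction inequalities of Ledoux and Talagrand (1991) and Meir and Zhang (2003). The closest result is the vector contraction inequality of Maurer (2016). Our inequality (\ref{swap}) is a variant of his one-step lemma, with a direct proof for centered summands that makes symmetrization unnecessary. Subtracting a quadratic instead of localizing is the offset idea of Liang, Rakhlin and Sridharan (2015). The final comparison with the maximizer of a quadratic is classical (Pollard, 1984, Chapter VII), and the consistency argument is that of Wald (1949). What we add is the short proof of (\ref{swap}) and the observation that it yields the rate and the limit law together. None of the results just cited is used without proof.

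Section 2 fixes the notation and section 3 contains the whole proof. Section 4 gives an example which explains the role of the hypotheses, and section 5 is a brief conclusion.

\section{THE MODEL AND ITS H-LIKELIHOOD}

The pairs $(Y_i,b_i)$, $i=1,\ldots,n$, are independent and identically distributed (iid), and only the $Y_i$ are observed. Given the random effect $b_i\in\R^R$, subject $i$ has loglikelihood $l(Y_i;\theta,b_i)$, where $\theta\in\Theta\subset\R^q$. The penalty is $J(b;\tau)=-\log f_b(b;\tau)$, where $f_b(\cdot\,;\tau)$ is the density postulated for $b_i$. The value of $\tau$ is arbitrary and need not be the true one; we fix it and drop it from the notation. Expectations are taken under the true distribution, and $\|\cdot\|$ is the Euclidean norm.

Put $\hlm(y;\theta,b)=l(y;\theta,b)-J(b)$. The MHLE $\hat\theta_n$ is the $\theta$-component of a maximizer of $\sum_i\hlm(Y_i;\theta,b_i)$ over $(\theta,b_1,\ldots,b_n)$. Define also
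\[
m_\theta(y)=\max_b\hlm(y;\theta,b),\qquad M_n(\theta)=\frac1n\sum_{i=1}^n m_\theta(Y_i),\qquad M(\theta)=\E\, m_\theta(Y_1).
\]
As in Commenges et al., it is understood that the maxima defining $\hat\theta_n$ and $m_\theta$ are attained and that these quantities are measurable. Assumptions A1--A4 are theirs, with the same numbering. We label I1 and I2 the further conditions on which their proof of normality relies.

\medskip
\noindent{\bf A1} The functions $l(y;\cdot,\cdot)$ and $J$ are of class $C^2$, for every $y$.

\noindent{\bf A2} For each $\theta\in\Theta$, the variable $l(Y_1;\theta,b_1)$ has an expectation.

\begin{Lemma}\label{profile}
The MHLE maximizes $M_n$ over $\Theta$.
\end{Lemma}
{\bf Proof}. Each $b_i$ occurs in only one term of $\sum_i\hlm(Y_i;\theta,b_i)$. For fixed $\theta$, the maximum of this sum is therefore $nM_n(\theta)$. \hfill$\square$

\section{ASYMPTOTIC DISTRIBUTION OF THE MHLE}

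\subsection{Consistency}

For a ball $U$ of $\Theta$, write $m_U=\sup_{\theta\in U}m_\theta$.

\medskip
\noindent{\bf A3} $\E\, m_U(Y_1)<\infty$ whenever $U$ is small enough.

\noindent{\bf I1} The set $\Theta$ is compact, $m_\theta(y)$ is continuous in $\theta$, and $M$ has a finite maximum, attained at a single point $\theta_0$.

\medskip
Commenges et al.\ assume compactness and uniqueness in their Theorem 1 and its proof. The theorem of Wald which they apply requires upper semicontinuity of $m_\theta$. This is the same as continuity here, since $m_\theta$ is a maximum of continuous functions.

\begin{Theorem}\label{cons}
Under A1--A3 and I1, $\hat\theta_n\to\theta_0$ almost surely.
\end{Theorem}
{\bf Proof}. Fix $\varepsilon>0$ and let $K=\{\theta\in\Theta:\|\theta-\theta_0\|\ge\varepsilon\}$. When an open ball $U$ shrinks to its center $\theta\in K$, A3 and monotone convergence give $\E\, m_U(Y_1)\downarrow M(\theta)<M(\theta_0)$. So the compact set $K$ is covered by finitely many balls $U_j$ with $\E\, m_{U_j}(Y_1)<M(\theta_0)$. By the law of large numbers, almost surely,
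\[
\limsup_n\,\sup_K M_n\le\max_j\E\, m_{U_j}(Y_1)<M(\theta_0)=\lim_n M_n(\theta_0).
\]
Hence $\hat\theta_n\notin K$ for all large $n$. \hfill$\square$

\subsection{An inequality for Lipschitz sums}

Let $B_\delta=\{\theta\in\R^q:\|\theta\|\le\delta\}$.

\begin{Lemma}\label{key}
Let $(f_i,L_i)$, $i=1,\ldots,n$, be iid, where $f_i$ is a random real function on $B_\delta$ which is Lipschitz with constant $L_i$, and $\E L_1^2<\infty$. Suppose that $f_i(0)=0$ and that $\E f_i(\theta)=0$ for every $\theta$. Then
\[
\E\max_{\theta\in B_\delta}\frac{|\sum_{i=1}^n f_i(\theta)|}{1+n\|\theta\|^2}\le 2\sqrt{\pi q\,\E L_1^2}.
\]
\end{Lemma}
{\bf Proof}. Let $\xi_1,\ldots,\xi_n$ be iid $\mathcal N(0,2\pi I_q)$, independent of the $(f_i,L_i)$. The variance is chosen so that, for all $s$ and $t$,
\[
\E\max(\xi_i^Ts,\xi_i^Tt)=\E\{\xi_i^T(t-s)\}_+=\|t-s\|.
\]
We claim that, for every non-random continuous function $F$ on $B_\delta$,
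\begin{equation}\label{swap}
\E\max_\theta\{F(\theta)+f_i(\theta)\}\le\E\max_\theta\{F(\theta)+L_i\xi_i^T\theta\}.
\end{equation}
Let $s$ be a maximizer of $F$ and let $t\in B_\delta$. Since $F(s)\ge F(t)$, trying $\theta=s$ and $\theta=t$ gives
\[
\max_\theta\{F(\theta)+L_i\xi_i^T\theta\}\ge F(t)+L_i\max(\xi_i^Ts,\xi_i^Tt).
\]
Integrating over $\xi_i$ alone, we get
\[
\E_{\xi_i}\max_\theta\{F(\theta)+L_i\xi_i^T\theta\}\ge F(t)+L_i\|t-s\|\ge F(t)+f_i(t)-f_i(s).
\]
Now maximize over $t$ and take expectations. The point $s$ is not random, so $\E f_i(s)=0$ and (\ref{swap}) follows.

Fix $a>0$ and put $T_\pm=\max_\theta\{\pm\sum_if_i(\theta)-an\|\theta\|^2\}$. For $i=1,\ldots,n$ in turn, apply (\ref{swap}), conditionally on the variables with index other than $i$, to
\[
F(\theta)=\sum_{j<i}L_j\xi_j^T\theta+\sum_{j>i}f_j(\theta)-an\|\theta\|^2 .
\]
This replaces every $f_i$ by a linear function. With $G=\sum_iL_i\xi_i$, completing the square gives
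\[
\E T_+\le\E\max_\theta\{G^T\theta-an\|\theta\|^2\}\le\frac{\E\|G\|^2}{4an}=\frac{\pi q\,\E L_1^2}{2a}.
\]
The same bound holds for $\E T_-$, and $T_\pm\ge0$ because $f_i(0)=0$. The ratio in the lemma is thus at most $a+T_++T_-$, whose expectation is at most $a+\pi q\,\E L_1^2/a$. Take the infimum over $a$. \hfill$\square$

\subsection{Asymptotic normality}

Write $u_i^\theta=\partial m_\theta(Y_i)/\partial\theta$ and $H_i^\theta=\partial u_i^\theta/\partial\theta$.

\medskip
\noindent{\bf A4} On some open set $\Theta_0$ of $\R^q$ with $\theta_0\in\Theta_0\subset\Theta$, the score exists and $\E\sup_{\theta\in\Theta_0}\|u_1^\theta\|^2<\infty$.

\noindent{\bf I2} The Hessian $H_1^{\theta_0}$ exists almost surely and, for a nonsingular symmetric matrix $V$,
\begin{equation}\label{taylor}
M(\theta)=M(\theta_0)+\tfrac12(\theta-\theta_0)^TV(\theta-\theta_0)+o(\|\theta-\theta_0\|^2).
\end{equation}

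The existence of $H_1^{\theta_0}$ is needed to state the theorem of Commenges et al. Expansion (\ref{taylor}) is a hypothesis of van der Vaart's Theorem 5.23, which they apply with $V=\E H_1^{\theta_0}$. Section 4 shows that this condition cannot be dispensed with.

\begin{Theorem}\label{main}
Under A1--A4, I1 and I2,
\begin{equation}\label{linear}
\sqrt n(\hat\theta_n-\theta_0)=-V^{-1}\frac1{\sqrt n}\sum_{i=1}^nu_i^{\theta_0}+o_p(1),
\end{equation}
and this vector converges in distribution to $\mathcal N\big(0,V^{-1}\E[u_1^{\theta_0}u_1^{\theta_0T}]V^{-1}\big)$. For $V=\E H_1^{\theta_0}$ the variance is that of Commenges et al.,
\begin{equation}\label{sandwich}
\Sigma(\theta_0)=\{\E H_1^{\theta_0}\}^{-1}\,\E[u_1^{\theta_0}u_1^{\theta_0T}]\,\{\E H_1^{\theta_0}\}^{-1}.
\end{equation}
\end{Theorem}
{\bf Proof}. We may take $\theta_0=0$. Write $u_i=u_i^0$ and
\[
r_i(\theta)=m_\theta(Y_i)-m_0(Y_i)-\theta^Tu_i .
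\]

{\em Step 1: the $r_i$ have small Lipschitz constants.} For $B_\delta\subset\Theta_0$, let $\omega_i(\delta)$ be the smallest Lipschitz constant of $r_i$ on $B_\delta$. By the mean value theorem, $\omega_i(\delta)\le\sup_{\theta\in B_\delta}\|u_i^\theta-u_i\|$. This tends to $0$ with $\delta$, almost surely, because $u_i^\theta$ is differentiable and hence continuous at $0$. By A4 and dominated convergence,
\begin{equation}\label{omega}
\E\,\omega_1(\delta)^2\to0\qquad\mbox{as }\delta\to0 .
\end{equation}
In particular $M(\theta)-M(0)-\theta^T\E u_1=\E r_1(\theta)=o(\|\theta\|)$, and comparison with (\ref{taylor}) gives $\E u_1=0$. Put
\[
\tilde\theta_n=-V^{-1}\frac1n\sum_iu_i .
\]
By the central limit theorem, $\sqrt n\,\tilde\theta_n$ has the stated normal limit. It remains to show that $D_n=n\|\hat\theta_n-\tilde\theta_n\|^2$ is $o_p(1)$.

{\em Step 2: a quadratic approximation.} Since $\sum_iu_i=-nV\tilde\theta_n$ and $\E r_i(\theta)=M(\theta)-M(0)$, we have
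\begin{equation}\label{quad}
nM_n(\theta)=C_n+\frac n2(\theta-\tilde\theta_n)^TV(\theta-\tilde\theta_n)+\rho_n(\theta),
\end{equation}
where $C_n$ does not depend on $\theta$ and
\[
\rho_n(\theta)=\sum_i\{r_i(\theta)-\E r_i(\theta)\}+n\{M(\theta)-M(0)-\tfrac12\theta^TV\theta\}.
\]
By Theorem \ref{cons} and Step 1, both $\hat\theta_n$ and $\tilde\theta_n$ tend to $0$ in probability. Choose constants $\delta_n\to0$ so slowly that both lie in $B_{\delta_n}$ with probability tending to one. Let
\[
\Delta_n=\max_{\theta\in B_{\delta_n}}\frac{|\rho_n(\theta)|}{1+n\|\theta\|^2}.
\]
Apply Lemma \ref{key} to the first term of $\rho_n$, with $L_i=\omega_i(\delta_n)+\E\,\omega_i(\delta_n)$, and apply (\ref{taylor}) to the second. By (\ref{omega}),
\[
\E\Delta_n\le4\sqrt{\pi q\,\E\,\omega_1(\delta_n)^2}+o(1)\to0 .
\]

{\em Step 3: comparison of $\hat\theta_n$ and $\tilde\theta_n$.} As $0$ maximizes $M$ and $V$ is nonsingular, there is $c>0$ such that $\frac12x^TVx\le-c\|x\|^2$ for all $x$. When both points lie in $B_{\delta_n}$, the inequality $M_n(\hat\theta_n)\ge M_n(\tilde\theta_n)$ and (\ref{quad}) give
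\begin{align*}
cD_n\le\rho_n(\hat\theta_n)-\rho_n(\tilde\theta_n)&\le\Delta_n(2+n\|\hat\theta_n\|^2+n\|\tilde\theta_n\|^2)\\
&\le\Delta_n(2+2D_n+3n\|\tilde\theta_n\|^2).
\end{align*}
Thus $(c-2\Delta_n)D_n\le\Delta_n(2+3n\|\tilde\theta_n\|^2)$ with probability tending to one. Since $\Delta_n=o_p(1)$ and $n\|\tilde\theta_n\|^2=O_p(1)$, it follows that $D_n=o_p(1)$. \hfill$\square$

\medskip
Assumptions A1--A3 and I1 served only to ensure that $\hat\theta_n$ converges in probability to a maximizer $\theta_0$ of $M$. The proof therefore also covers a non-compact $\Theta$ whenever this convergence is known.

\section{AN EXAMPLE}

This section is not needed for the proof. Suppose that $H_1^\theta$ exists near $\theta_0$ and has an integrable envelope there. Under A4 one can then differentiate $M$ twice under the expectation, and (\ref{taylor}) holds with $V=\E H_1^{\theta_0}$. The following model shows what can happen without such an envelope.

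Let $\Theta=[-1,1]$ and $k(x)=x^4/(1+x^2)^2$. For $w\ne0$ put
\[
\psi(\theta,w)=w\,k(\theta/w)=\frac{w\theta^4}{(w^2+\theta^2)^2},\qquad g=\Big(\frac{1-2\psi}{1+2\psi}\Big)^{1/2}.
\]
As $|\psi|\le|w\theta|/(w^2+\theta^2)\cdot\theta^2/(w^2+\theta^2)\le 3\sqrt3/16<1/2$, the function $g$ is bounded and smooth in $\theta$. One subject provides $Y=(W,X,Z)$, with
\[
X=g(\theta,W)\,b+\epsilon,\qquad Z=\theta+\epsilon'.
\]
Here $b,\epsilon,\epsilon'$ are standard normal, $W\neq0$ is a covariate with known density, and these four variables are independent. The true value of $\theta$ is $0$, and we use the true penalty, $J(b)=b^2/2$ up to a constant.

The h-loglikelihood is a strictly concave quadratic in $b$, and $1/(1+g^2)=\frac12+\psi$. Up to terms free of $\theta$,
\[
m_\theta(Y)=-\tfrac12(Z-\theta)^2-\tfrac12X^2\psi(\theta,W),
\]
so that
\[
u^\theta=Z-\theta-\tfrac12X^2k'(\theta/W),\qquad H^\theta=-1-\frac{X^2}{2W}\,k''(\theta/W),
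\]
with $k'(x)=4x^3/(1+x^2)^3$ and $k''(x)=12x^2(1-x^2)/(1+x^2)^4$. Under the true distribution, $X$ is $\mathcal N(0,2)$ and independent of $W$. Hence
\[
M(\theta)-M(0)=-\tfrac12\theta^2-\E\,\psi(\theta,W).
\]
In both cases below, I1 holds with $\theta_0=0$, and A1--A4 hold because $g$, $\psi$ and $k'$ are bounded. Also $u^0=Z$ and $H^0=-1$, so (\ref{sandwich}) equals $1$.

\medskip
{\em Case 1: $W$ is uniform on $(0,1)$.} Direct integration gives $\E\,\psi(\theta,W)=\theta^2/\{2(1+\theta^2)\}$, so (\ref{taylor}) holds with $V=-2$. By Theorem \ref{main} the asymptotic variance is $1/4$ rather than $1$. Thus A1--A4 alone do not imply (\ref{sandwich}), and the theorem of Commenges et al.\ must be read with the expansion that their proof uses.

\medskip
{\em Case 2: $W$ is uniform on $(-1,1)\setminus\{0\}$.} Since $\psi$ is odd in $w$, we have $\E\,\psi(\theta,W)=0$. So $V=-1=\E H^0$, and (\ref{sandwich}) is the asymptotic variance. However, on the event $|W|\le2\delta$, the choice $\theta=W/2$ gives
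\[
\sup_{|\theta|\le\delta}|H^\theta+1|\ge\frac{k''(1/2)\,X^2}{2|W|}.
\]
The supremum therefore has infinite expectation for every $\delta>0$. This case is covered by Theorem \ref{main} but not by the classical conditions based on a dominated Hessian.

\section{CONCLUSION}

The normal limit of the MHLE follows from the two-point comparison (\ref{swap}) and the ordinary central limit theorem. The proof uses no entropy bound, chaining, symmetrization, exponential inequality or weak convergence of processes. It needs no preliminary rate of convergence either, because the bound of Lemma \ref{key} depends neither on $n$ nor on the radius of the ball. In a particular model, the point that must be checked before using (\ref{sandwich}) is that the curvature of the expected criterion equals the expected Hessian.

\section*{REFERENCES}
\begin{list}{}{\setlength{\leftmargin}{8mm}\setlength{\itemindent}{-8mm}\setlength{\itemsep}{0pt}}

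\item Commenges, D., Jolly, D., Putter, H. and Thi\'ebaut, R. (2010) Inference in HIV dynamics models via hierarchical likelihood. arXiv:1002.0425.

\item Hjort, N.L. and Pollard, D. (1993) Asymptotics for minimisers of convex processes. Technical report, University of Oslo and Yale University.

\item Ledoux, M. and Talagrand, M. (1991) {\em Probability in Banach Spaces}, Springer.

\item Lee, Y. and Nelder, J.A. (1996) Hierarchical generalized linear models. {\em Journal of the Royal Statistical Society, Series B}, {\bf 58}, 619-678.

\item Liang, T., Rakhlin, A. and Sridharan, K. (2015) Learning with square loss: localization through offset Rademacher complexity. arXiv:1502.06134.

\item Maurer, A. (2016) A vector-contraction inequality for Rademacher complexities. arXiv:1605.00251.

\item Meir, R. and Zhang, T. (2003) Generalization error bounds for Bayesian mixture algorithms. {\em Journal of Machine Learning Research}, {\bf 4}, 839-860.

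\item Pollard, D. (1984) {\em Convergence of Stochastic Processes}, Springer.

\item Sen, B. (2026) A gentle introduction to empirical process theory and applications. arXiv:2612.41836.

\item van der Vaart, A.W. (1998) {\em Asymptotic Statistics}, Cambridge University Press.

\item Wald, A. (1949) Note on the consistency of the maximum likelihood estimate. {\em Annals of Mathematical Statistics}, {\bf 20}, 595-601.

\end{list}

\end{document}
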